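# How Much Do Higher-Order Corrections Reveal About a Slowly Changing Markov Chain?

Claude

*Autonomous unpublished manuscript*

## Abstract

The discounted reward of a Markov chain whose transition probabilities change at rate $\epsilon$ has an expansion in powers of $\epsilon$. We ask how well the reward can be recovered from the first $n$ coefficients by any procedure, in the worst case over finite state spaces of all sizes. Let $\alpha\le 1$ be the discount rate and let $\epsilon\le4\alpha^2$. For chains driven by Poisson input with a linear trend, we determine the minimax error to within a factor $O(n^3)$. As $\alpha^2/\epsilon\to\infty$, the best truncation of the expansion has worst-case error $\exp(-(\frac14+o(1))\alpha^2/\epsilon)$. An explicit reweighting improves the constant $\frac14$ to $2$, and no procedure does better, however many coefficients it uses. As $\alpha\to0$, the same minimax exponents hold for general analytic families under a normalization of the speed and uniform derivative bounds. In continuous time, we exhibit a seven-state process with linearly changing rates whose discounted reward is positive although every coefficient vanishes. This cannot happen for irreducible reversible processes with linearly growing rates.

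## 1 Introduction

When a stochastic model is subject to a trend, it is common to freeze its parameters and analyze the resulting stationary model. Zheng, Honnappa and Glynn (2018) show how to correct this approximation for a Markov chain whose $j$th transition matrix is $P((j-1)\epsilon)$. They obtain corrections of order $\epsilon$ and $\epsilon^2$ from linear systems of stationary type, and observe that the process can be continued to any order. Their results parallel the uniform acceleration (UA) expansions of Khasminskii, Yin and Zhang (1996) and Massey and Whitt (1998).

This paper asks how far that program can go. The series can diverge, so adding its terms need not be the best use of them. One could instead apply Padé approximation, Borel summation, or a method designed for Markov chains. We bound the accuracy of all such procedures, and give one that nearly attains the bound. The lower bounds apply to procedures that see the model only through the scalar coefficients. They do not restrict algorithms that use the transition matrices in other ways.

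Section 2 states the main results for the discounted reward of a chain with Poisson input, a class that contains the inventory example of Zheng et al. (2018). Section 3 constructs chains whose corrections vanish to any prescribed order, and Section 4 proves the upper bound. Section 5 treats general analytic families, hitting times and transient expectations. Section 6 gives a jump process whose corrections all vanish, and two classes in which this is impossible. Section 7 evaluates that example numerically.

The closest work on Markov processes that we know of is Nakajima and Utsumi (2021). They show that Borel summation of the slow-driving expansion recovers the exact solution of a relaxation-time model. Costin, Dupaigne and Kruskal (2004) study Borel summation of adiabatic invariants. Effects beyond all orders are familiar in quantum adiabatic theory (Zener, 1932; Berry, 1990). The contour rotation behind our examples is in the spirit of the indeterminate moment problems of Stieltjes (1894).

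Combining Borel summation with a conformal map is a standard device; see Le Guillou and Zinn-Justin (1977). Costin and Dunne (2022) prove that conformal re-expansion is optimal for recovering a function analytic on a given domain, and we borrow their extremal function, a power of the conformal map. Our contribution is to identify the domain that stochasticity imposes, to realize the extremal functions by Markov chains, and to bound the part of the reward that no coefficient detects. We know of no earlier minimax result for these Markov chain expansions.

## 2 Recovering the Discounted Reward from Its Expansion

A *model* consists of a finite state space $S$, an initial distribution $\mu$ (a row vector), a reward $r:S\to[-1,1]$ (a column vector), and stochastic matrices $(P(\theta):\theta\ge0)$. We use the maximum norm for column vectors and the maximum absolute row sum for matrices and row vectors. Put
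$$F_j(\epsilon)=\mu P(0)P(\epsilon)\cdots P((j-1)\epsilon)r,\qquad \kappa(\epsilon)=(1-e^{-\alpha})\sum_{j\ge0}e^{-\alpha j}F_j(\epsilon).$$
Thus $\kappa$ is the discounted reward, normalized so that $|\kappa|\le1$. Equivalently, $\kappa=\mathbb EF_J$, where $J=\lfloor U/\alpha\rfloor$ and $U$ is a unit exponential random variable. The coefficients of the expansion are
$$c_k=\mathbb EF_J^{(k)}(0)/k!.$$
Up to normalization, $c_0$, $c_1\epsilon$ and $c_2\epsilon^2$ are the terms in Theorems 1 and 2 of Zheng et al. (2018). Write $p_m(\theta)=e^{-\theta}\theta^m/m!$.

**Assumption 1.** There are stochastic matrices $K_0,K_1,\ldots$ such that $P(\theta)=\sum_dp_d(\theta)K_d$.

In words, period $j$ receives a Poisson number of additional arrivals with mean $(j-1)\epsilon$, and the chain responds to them in an arbitrary way.

Let $s_j=j(j-1)/2$. The number of additional arrivals in the first $j$ periods is Poisson with mean $\epsilon s_j$. Given this number, the law of their allocation to periods does not depend on $\epsilon$. Hence
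$$F_j(\epsilon)=\sum_mp_m(\epsilon s_j)f_j(m),\qquad |f_j(m)|\le1,\tag{1}$$
with $f_j$ independent of $\epsilon$. Differentiating gives
$$|F_j^{(k)}(\epsilon)|\le(2s_j)^k\le j^{2k},\qquad |\kappa^{(k)}(\epsilon)|\le(2k)!\,\alpha^{-2k}.\tag{2}$$
In particular, the $c_k$ are the Taylor coefficients of $\kappa$ at $0$.

For given $\alpha$ and $\epsilon$, define
$$\mathcal T_n=\sup\Big|\kappa(\epsilon)-\sum_{k<n}c_k\epsilon^k\Big|,\qquad \mathcal E_n=\inf_\Phi\,\sup\big|\kappa(\epsilon)-\Phi(c_0,\ldots,c_{n-1})\big|.$$
The suprema are over models satisfying Assumption 1. The infimum is over all functions $\Phi:\mathbb R^n\to\mathbb R$, which may depend on $\alpha$ and $\epsilon$.

Let $H$ be the Beta$(\frac13,\frac13)$ distribution function. Put $\psi=2H^3$, and let $\varphi:[0,2]\to[0,1]$ be its inverse. With $Z$ standard normal, set
$$L=\frac{\alpha^2}{\epsilon},\qquad Y=\frac{Z^2}{2L},\qquad V=\varphi(\min(Y,2)),\qquad D_n(L)=\mathbb EV^n.$$

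**Theorem 1.** *There is an absolute constant $C$ such that, for all $\alpha>0$, $0<\epsilon\le4\alpha^2$ and $n\ge1$,*
$$\tfrac13e^{-2\alpha}D_n(L)\le\mathcal E_n\le Cn^3D_n(L),\tag{3}$$
$$\mathcal E_n\ge e^{-2\alpha}\sqrt{\pi L/2}\;e^{-2L}.\tag{4}$$
*The upper bound is achieved by the linear rule (6) below.*

**Theorem 2.** *Let $L\to\infty$ with $\alpha$ bounded above. Then:*

*i) $L^{-1}\log\inf_n\mathcal T_n\to-\frac14$;*

*ii) if $n/L\to x\in(0,\infty]$, then $L^{-1}\log\mathcal E_n\to-\Lambda(x)$, where*
$$\Lambda(x)=\min_{0<v\le1}\{\psi(v)+x\log(1/v)\},\qquad\Lambda(\infty)=2.$$

On the exponential scale, the error of optimal truncation can therefore be raised to the eighth power, and no further.

The bound (4) does not involve $n$. At $\epsilon=4\alpha^2$ it exceeds $0.38e^{-2\alpha}$, although the transition matrix moves by only $O(\alpha)$ over a horizon of order $1/\alpha$. So small variation over the discount horizon does not guarantee accuracy, whatever the number of corrections. Uniform accuracy as $\alpha\to0$ requires $\epsilon=o(\alpha^2)$.

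We now describe the geometry behind these results. Let $T$ be the open triangle whose vertices are the cube roots of unity, and put $\Omega=\{2y^3:y\in T\}$. Its boundary is the positively oriented Jordan curve
$$\xi(\tau)=-(1+i\tau)^3/4,\qquad-\sqrt3\le\tau\le\sqrt3,\tag{5}$$
and $\Omega\cap\mathbb R=(-\frac14,2)$. These endpoints give the two exponents in Theorem 2. The factor eight is the cube of the ratio of the circumradius of $T$ to its inradius.

The Schwarz–Christoffel map
$$h(w)=\int_0^w(1-u^3)^{-2/3}du\Big/\int_0^1(1-u^3)^{-2/3}du$$
takes the unit disc conformally onto $T$. It extends to a homeomorphism of the closures and commutes with rotation by $2\pi/3$. Since $h(w)=H(w^3)$ on $[0,1]$, the formula $\psi(w^3)=2h(w)^3$ extends $\psi$ to a conformal map of the disc onto $\Omega$, with nonnegative Taylor coefficients. Its inverse $\varphi$ is continuous on $\overline\Omega$.

Write $(\frac12)_k=(2k)!/(4^kk!)$. For a function $F$ with Taylor series $\sum a_k\epsilon^k$, define
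$$\widehat F(\zeta)=\sum_ka_k(\alpha^2\zeta)^k/(\tfrac12)_k.$$
This is a variant of the Borel transform, chosen so that the $k$th term of $\widehat F(Y)$ has mean $a_k\epsilon^k$. Our rule is
$$A_n=\sum_{k<n}d_kD_k(L),\qquad\text{where}\quad\widehat\kappa(\psi(v))=\sum_kd_kv^k.\tag{6}$$
Because $\psi(0)=0$, each $d_k$ is a linear combination of $c_0,\ldots,c_k$. The weights do not depend on the model.

## 3 Constructing Chains Whose Corrections Vanish

For measurable $f:[0,\infty)\times\mathbb Z_+\to[-1,1]$, put
$$g_f(\lambda)=\int_0^\infty e^{-t}\sum_mp_m(\lambda t^2/2)f(t,m)\,dt,\qquad\lambda\ge0.$$
We first show that finite models can imitate any such function.

**Proposition 1.** *Fix $f,\alpha,\epsilon,n$ and $\rho\in(0,1)$. There is a model satisfying Assumption 1, with $\mu$ strictly positive and the $K_d$ commuting, such that $\kappa(\cdot)$ and $\rho e^{-2\alpha}g_f(\cdot/\alpha^2)$ have the same first $n$ Taylor coefficients and the same value at $\epsilon$.*

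*Proof of Proposition 1.* Put $f_0=f_1=0$. If $j\ge2$ and $0\le t\le j-1$, then $t^2/2\le s_j$, so we may define
$$f_j(m)=\int_{j-2}^{j-1}\frac{\alpha e^{-\alpha(t-j+2)}}{1-e^{-\alpha}}\;\mathbb Ef\Big(\alpha t,\operatorname{Bin}\big(m,\tfrac{t^2}{2s_j}\big)\Big)\,dt .$$
Then $|f_j|\le1$. By Poisson thinning, the functions $F_j$ defined by (1) satisfy $\mathbb EF_J(\cdot)=e^{-2\alpha}g_f(\cdot/\alpha^2)$. Let $y\in\mathbb R^{n+1}$ list the first $n$ coefficients of this function and its value at $\epsilon$.

Let $\mathcal C$ be the set of vectors $(c_0,\ldots,c_{n-1},\kappa(\epsilon))$ produced by models of the required kind. It is symmetric, since we may replace $r$ by $-r$. It is convex, since we may take a disjoint union of two models and mix their initial laws. So $0$ lies in its relative interior, and $\rho\overline{\mathcal C}\subset\mathcal C$. It remains to show that $y\in\overline{\mathcal C}$.

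Take $S=\{0,\ldots,R\}^2$, and let $K_d$ send $(j,m)$ to $((j+1)\wedge R,(m+d)\wedge R)$. These matrices commute. Put $r(j,m)=f_j(m)\mathbf 1\{j<R,m<R\}$ and start at $(0,0)$. The resulting vector lies in $\overline{\mathcal C}$ by continuity in $\mu$. It tends to $y$ as $R\to\infty$, by (2) and dominated convergence. ∎

Our functions $f$ will be built from the exponentials $e^{(1-a)t}(1+b)^m$. These have modulus at most one when $\operatorname{Re}a\ge1$ and $|1+b|\le1$. Substituting one of them into $g_f$ gives
$$G_{a,b}(\lambda)=\int_0^\infty e^{-at+\lambda bt^2/2}dt.$$

**Proposition 2.** *Let $\operatorname{Re}a>0$, $\operatorname{Re}b<0$ and $\xi=a^2/(2b)$.*

*i) The $k$th Taylor coefficient of $G_{a,b}$ at $0$ is $(\frac12)_k\,a^{-1}\xi^{-k}$.*

*ii) If $|\arg(-b)-2\arg a|<\pi$, then $G_{a,b}(1/L)=a^{-1}\mathbb E(1-Y/\xi)^{-1}$.*

*iii) If $\arg a=\phi\in(\pi/4,\pi/2)$ and $\arg b=2\phi$, then $\xi>0$ and, for $\lambda>0$,*
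$$\operatorname{Im}\big(e^{i\phi}G_{a,b}(\lambda)\big)=\sqrt{\frac{\pi}{2\lambda|b|}}\;e^{-\xi/\lambda}.$$

*Proof of Proposition 2.* Part i) follows by differentiating under the integral.

For ii), first take $a>0$ and $b<0$. Then $e^{\lambda bt^2/2}=\mathbb E\cos(tZ\sqrt{-\lambda b})$, so $G_{a,b}(\lambda)=\mathbb E[a/(a^2-\lambda bZ^2)]$, as claimed. Both sides are analytic on the stated parameter set, which is convex in $(\log a,\log(-b))$. The identity therefore extends to that set.

For iii), substitute $u=e^{i\phi}t$. Then $e^{i\phi}G_{a,b}(\lambda)$ is the integral of $\exp(-|a|u+\lambda|b|u^2/2)$ along the ray $\arg u=\phi$. The integrand has Gaussian decay in $\phi\le\arg u\le\pi/2$. We may thus replace the ray by the real segment from $0$ to $u^*=|a|/(\lambda|b|)$, followed by the upward vertical half-line from $u^*$. The segment contributes a real number. The half-line contributes $ie^{-\xi/\lambda}\int_0^\infty e^{-\lambda|b|y^2/2}dy$. ∎

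*Proof of the lower bounds in Theorem 1.* If a model has $c_0=\cdots=c_{n-1}=0$, then every $\Phi$ gives the same answer for $r$ and $-r$. It errs by at least $|\kappa(\epsilon)|$ on one of them. Letting $\rho\uparrow1$ in Proposition 1, we find that
$$\mathcal E_n\ge e^{-2\alpha}|g_f(1/L)|\tag{7}$$
whenever the first $n$ coefficients of $g_f$ vanish.

First take $f(t,m)=\sin(\pi(m+1)/3-\sqrt3\,t)$. Proposition 2 iii), with $a=1+i\sqrt3$ and $b=e^{2\pi i/3}$, gives $g_f(\lambda)=\sqrt{\pi/(2\lambda)}\,e^{-2/\lambda}$. All coefficients of this function vanish, so (4) follows.

Next, for $|\tau|<\sqrt3$, put $a=1+i\tau$ and $b=-2/a$. Then $|1+b|=1$, and $a^2/(2b)$ is the boundary point $\xi(\tau)$ in (5). Also $|\arg(-b)-2\arg a|=3|\arg a|<\pi$. Define
$$f(t,m)=\frac1{2\sqrt3}\int_{-\sqrt3}^{\sqrt3}\varphi(\xi(\tau))^ne^{-i\tau t}(1+b)^m\,d\tau .$$
This function is bounded by one, and it is real by the symmetry $\tau\mapsto-\tau$. We have $d\tau/a=d\xi/(3i\xi)$. By Proposition 2 i), the $k$th coefficient of $g_f$ is therefore a multiple of $\oint_{\partial\Omega}\varphi(\xi)^n\xi^{-k-1}d\xi$. This vanishes for $k<n$ because $\varphi(0)=0$.

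By Proposition 2 ii) and Cauchy's formula,
$$g_f(1/L)=\frac{\pi}{3\sqrt3}\,\mathbb E\,\frac1{2\pi i}\oint_{\partial\Omega}\frac{\varphi(\xi)^n}{\xi-Y}\,d\xi=\frac{\pi}{3\sqrt3}\,\mathbb E[V^n;Y<2].\tag{8}$$
To justify the interchange of integrals, note that $\partial\Omega$ meets $[0,\infty)$ only at $2$, near which $Y$ has a bounded density. Near that point, $\mathbb E|\xi-Y|^{-1}=O(\log(1/|\operatorname{Im}\xi|))$. This is integrable in $\tau$, since $\operatorname{Im}\xi(\tau)=(\tau^3-3\tau)/4$ has simple zeros.

Finally, since $L\ge\frac14$,
$$\mathbb P(Y\ge2)\le\frac{e^{-2L}}{\sqrt{2\pi L}}\le\frac4\pi\sqrt{\pi L/2}\;e^{-2L}.$$
Combining this with (4), (7) and (8) gives
$$D_n(L)=\mathbb E[V^n;Y<2]+\mathbb P(Y\ge2)\le\frac{3\sqrt3+4}{\pi}\,e^{2\alpha}\mathcal E_n\le3e^{2\alpha}\mathcal E_n.\qquad∎$$

## 4 Approximating the Discounted Reward at the Optimal Rate

For $\zeta=-|\zeta|e^{i\vartheta}$ with $|\vartheta|\le\pi$, define $\sigma(\zeta)\ge0$ by
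$$\sigma(\zeta)^2=4|\zeta|\cos^3(\vartheta/3).$$
Then $|\zeta|\le2\sigma(\zeta)^2$, and $\sigma(2x^2)=x$ for $x\ge0$. Moreover, $\sigma(2y^3)^{2/3}=\max_{\omega^3=1}\operatorname{Re}(-2\omega y)$, so $\Omega=\{\sigma<1\}$.

Each function $1+2\operatorname{Re}(\omega h(w))$ is positive and harmonic on the disc, and equals one at $0$. By Harnack's inequality it is at least $(1-|w|)/2\ge(1-|w|^3)/6$. Consequently,
$$\sigma(\psi(v))\le1-(1-|v|)/6,\qquad|v|<1.\tag{9}$$

Write $[z^m]$ for the coefficient of $z^m$. By (1), the $k$th Taylor coefficient of $F_j$ is $(s_j^k/k!)\sum_mf_j(m)[z^m](z-1)^k$. Hence
$$\widehat F_j(\zeta)=\sum_mf_j(m)\,[z^m]\cosh\big(t_j\sqrt{2\zeta(z-1)}\big),\qquad t_j=\alpha\sqrt{2s_j}\le\alpha j.\tag{10}$$
The next estimate explains why $\Omega$ is the relevant domain.

**Proposition 3.** *For $t\ge0$, $\rho\ge1$, $\delta>0$ and $\zeta\in\mathbb C$,*
$$\sum_m\rho^m\Big|[z^m]\cosh\big(t\sqrt{2\zeta(z-1)}\big)\Big|\le(1+1/\delta)\exp\Big(t\sigma(\zeta)\sqrt{4(1+\delta)\rho-3}\Big).$$

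*Proof of Proposition 3.* We use the identity $(\operatorname{Re}\sqrt{2w})^2=|w|+\operatorname{Re}w$. If $|z|=1$, write $z-1=-2e^{i\phi}\cos\phi$ with $|\phi|\le\pi/2$. Choose $\vartheta'\equiv\vartheta\pmod{2\pi}$ with $|\phi+\vartheta'|\le\pi$, so that $|\vartheta|\le|\vartheta'|\le3\pi/2$. Concavity of $\log\cos$ gives
$$\big(\operatorname{Re}\sqrt{2\zeta(z-1)}\big)^2=4|\zeta|\cos(-\phi)\cos^2\frac{\phi+\vartheta'}2\le4|\zeta|\cos^3\frac{\vartheta'}3\le\sigma(\zeta)^2.$$
Moving $z$ radially to $|z|=R\ge1$ increases the left side by at most $2|\zeta|(R-1)\le4\sigma(\zeta)^2(R-1)$. On that circle, the hyperbolic cosine is therefore bounded by $\exp(t\sigma(\zeta)\sqrt{4R-3})$. Apply Cauchy's estimate with $R=(1+\delta)\rho$ and sum over $m$. ∎

We also need to control the error made by cutting off the Borel integral.

**Proposition 4.** *Suppose that $|F(\epsilon)|\le1$, that $\widehat F$ is entire, and that $|\widehat F(2y^2)|\le Me^{uy+wy^2}$ for $y\ge0$, where $M\ge1$ and $0\le2w\le u$. If $u\le4L$, suppose also that the Taylor series of $F$ converges absolutely at $\epsilon$ to $F(\epsilon)$. Then, for $0<x\le1$,*
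$$\big|F(\epsilon)-\mathbb E[\widehat F(Y);Y\le2x^2]\big|\le2Me^{(u+2w)x-2Lx^2}.$$

*Proof of Proposition 4.* The variable $W=\sqrt{Y/2}$ has density $\sqrt{8L/\pi}\,e^{-2Ly^2}$ on $[0,\infty)$. Put $q(y)=(u+2w)y-2Ly^2$, so that
$$q(y)=q(x)+q'(x)(y-x)-2L(y-x)^2.$$

Suppose that $q'(x)\ge0$. For $0\le y\le x$ we have $|\widehat F(2y^2)|e^{-2Ly^2}\le Me^{q(x)-2L(y-x)^2}$. So the expectation has modulus at most $Me^{q(x)}$. Also $|F(\epsilon)|\le e^{q(0)}\le e^{q(x)}$, and the claim follows.

Suppose that $q'(x)<0$. Then $4w\le u+2w<4L$. Termwise integration gives $F(\epsilon)=\mathbb E\widehat F(Y)$, so we must bound $\mathbb E[\widehat F(Y);W>x]$. For $y\ge x$ we have $wy^2\le2wy+L(y-x)^2$, and hence $|\widehat F(2y^2)|e^{-2Ly^2}\le Me^{q(x)-L(y-x)^2}$. Integration gives the bound $\sqrt2Me^{q(x)}$. ∎

*Proof of the upper bound in Theorem 1.* Let $0<\eta<1$. By (10) and Proposition 3, with $\rho=1$ and $\delta=\eta/4$,
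$$|\widehat F_j(\zeta)|\le(5/\eta)\exp\big((1+\eta/2)\alpha j\sigma(\zeta)\big).$$
Note that $(1+\eta/2)(1-\eta)\le1-\eta/2$ and $\mathbb Ee^{(1-\eta/2)\alpha J}\le2/\eta$. So $\mathbb E\widehat F_J$ converges locally uniformly on $\Omega$, and it continues $\widehat\kappa$ analytically to $\Omega$. Each $F_j$ is entire, so Proposition 4 applies with $w=0$. Averaging over $J$ gives, with $M=20$,
$$|\widehat\kappa(\zeta)|\le M\eta^{-2}\qquad\text{if }\sigma(\zeta)\le1-\eta,\tag{11}$$
$$\big|\kappa(\epsilon)-\mathbb E[\widehat\kappa(Y);Y\le2x^2]\big|\le M\eta^{-2}e^{-2Lx^2}\qquad\text{if }0<x\le1-\eta.\tag{12}$$
From here on we use the model only through (11) and (12), and $C$ denotes constants depending only on $M$.

Put $\rho=e^{-1/n}$ and $\eta=1/(12n)$, and note that $1-\rho\ge1/(2n)$. By (9), (11) and Cauchy's estimate, $|d_k|\le Cn^2\rho^{-k}$. Hence
$$\sum_{k<n}|d_k|\le Cn^3,\qquad\sum_{k\ge n}|d_k|v^k\le Cn^3v^n\quad(0\le v\le\rho^2).$$
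Since $A_n=\mathbb E\sum_{k<n}d_kV^k$, we can write
$$\kappa(\epsilon)-A_n=\Big(\kappa(\epsilon)-\mathbb E[\widehat\kappa(Y);V\le\rho^2]\Big)+\mathbb E\Big[\sum_{k\ge n}d_kV^k;V\le\rho^2\Big]-\mathbb E\Big[\sum_{k<n}d_kV^k;V>\rho^2\Big].$$
The last two terms have modulus at most $Cn^3D_n(L)$, because $\mathbb P(V>\rho^2)\le e^2D_n(L)$.

Put $x_0=\sqrt{\psi(\rho^2)/2}$ and $x_1=\sqrt{\psi(\rho^3)/2}$. By (9) and (12), the first term has modulus at most $Cn^2e^{-2Lx_0^2}$. Since $\psi$ has nonnegative coefficients and $\psi(0)=0$, we have $x_1\le\rho^{1/2}x_0$. Also $x_0^2\ge\psi(e^{-2})/2$, so $x_0-x_1\ge1/(Cn)$. Using $L\ge\frac14$,
$$D_n(L)\ge e^{-3}\,\mathbb P(x_1\le W\le x_0)\ge e^{-2Lx_0^2}/(Cn).$$
Thus the first term is also at most $Cn^3D_n(L)$. ∎

*Proof of Theorem 2.* For i), put $y_k=\mathbb E(4Y)^k=(2k)!/(k!L^k)$. Stirling's formula gives $\log\min_ky_k=-L/4+O(1)$. By (2), $\mathcal T_n\le y_n$.

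For the reverse inequality take $f(t,m)=(-1)^m$, so that $g_f=G_{1,-2}$. By Proposition 2 and the Cauchy–Schwarz inequality, the remainder of $g_f(1/L)$ after $n$ terms has modulus
$$\mathbb E\frac{(4Y)^n}{1+4Y}\ge\frac{y_n^2}{y_n+y_{n+1}}\ge\frac14\min_ky_k.$$
The last step uses $y_{n+1}y_{n-1}\le3y_n^2$. Proposition 1 now gives $\mathcal T_n\ge\frac14e^{-2\alpha}\min_ky_k$ for every $n\ge1$.

For ii), note that $\max_vv^ne^{-L\psi(v)}=e^{-L\Lambda(n/L)}$. Integrating against the density of $W$ gives
$$D_n(L)\le\big(1+\sqrt{8L/\pi}\big)e^{-L\Lambda(n/L)}.$$
Conversely, for $L\ge1$ and every $v\in[0,1]$,
$$D_n(L)\ge v^n\,\mathbb P(Y\ge\psi(v))\ge cL^{-1/2}v^ne^{-L\psi(v)},$$
with $c>0$ absolute. The function $\Lambda$ is concave, hence continuous on $(0,\infty)$, so (3) proves the claim for finite $x$. The case $x=\infty$ follows from (4), because $\mathcal E_n$ is nonincreasing in $n$ and $\Lambda(x)\uparrow2$ as $x\to\infty$. ∎

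## 5 Extension to Analytic Families and Other Performance Measures

When the discount rate is small, the Poisson structure is not needed.

**Assumption 2.** The matrix $P(0)+P'(0)$ is stochastic. For a given $\Gamma\ge2$, we have $\|P^{(k)}(0)\|\le\Gamma^kk!$ for all $k$, and $P$ equals its Taylor series on $[0,1/(2\Gamma)]$.

The first condition fixes the unit of speed. It can be arranged for any given differentiable family by rescaling $\theta$, because $P'(0)$ is nonnegative wherever $P(0)$ vanishes. Assumption 1 implies Assumption 2.

**Theorem 3.** *Fix $\Gamma\ge2$ and $\gamma\in(0,1)$, and put $\beta=(1-\gamma)\alpha$. There are $\alpha_0>0$ and $C$, depending only on $\Gamma$ and $\gamma$, with the following property. Let $\alpha\le\alpha_0$ and $\epsilon\le4\beta^2$, and apply rule (6) with $\beta$ in place of $\alpha$ in both $L$ and the transform. Then every model satisfying Assumption 2 has*
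$$|\kappa(\epsilon)-A_n|\le Cn^3D_n(\beta^2/\epsilon).$$
*Consequently, if $\alpha\to0$, Theorem 2 ii) holds for the minimax error over this larger class.*

*Proof of Theorem 3.* Throughout, $L$, $Y$, $t_j$ and the transform are defined using $\beta$, while $J$ is unchanged. It suffices to verify (11) and (12). The functions $F_0$ and $F_1$ are constant, so let $j\ge2$.

Define matrices $K_d$ by $e^\theta P(\theta)=\sum_dK_d\theta^d/d!$. Both $K_0$ and $K_1$ are stochastic. Hence
$$\sum_d\|K_d\|\theta^d/d!\le1+\theta+C\theta^2,\qquad0\le\theta\le1/(2\Gamma).$$
Define $f_j(m)$ by reading (1) as an identity of power series. Multiply the last bound over $\theta=ly/s_j$ for $0\le l<j$. These values sum to $y$, and each is at most $4y/j$. We obtain
$$|f_j(m)|\le m!\,y^{-m}\exp(y+C_1y^2/j),\qquad0<y\le j/(8\Gamma).$$

Put $\delta=\gamma/12$, and choose $0<\eta_0\le1/(8\Gamma)$ with $e^{C_1\eta_0}\le1+\delta/2$. For $1\le m\le\eta_0j$, the choice $y=m$ gives
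$$|f_j(m)|\le e\sqrt m\,(1+\delta/2)^m\le C(1+\delta)^m.$$
For $m>\eta_0j$, the choice $y=\eta_0j$ gives $|f_j(m)|\le m!\,(C_2/j)^m$, where $C_2=e^2/\eta_0$. Since $\mathbb EU^m=m!$ and $|f_j(0)|\le1$, in all cases
$$|f_j(m)|\le C\,\mathbb E(1+\delta+C_2U/j)^m.$$

The rearrangement leading to (10) remains absolutely convergent, because $\mathbb Ee^{c\sqrt U}<\infty$ for all $c$. Apply Proposition 3 with $\rho=1+\delta+C_2U/j$. We have
$$\sqrt{4(1+\delta)\rho-3}\le1+6\delta+\sqrt{8C_2U/j},\qquad\beta j\sigma\sqrt{8C_2U/j}\le U/2+4C_2\beta^2j\sigma^2.$$
Taking the expectation over $U$ yields
$$|\widehat F_j(\zeta)|\le Ce^{u\sigma(\zeta)+w\sigma(\zeta)^2},\qquad u=(1+\gamma/2)\beta j,\quad w=4C_2\beta^2j.$$

Take $\alpha_0=\min\{\gamma/(16C_2),1/(8\Gamma)\}$. Then $2w\le u$ and $u+2w\le(1-\gamma^2)\alpha j$. If $u\le4L$, then $j\epsilon\le4\beta\le1/(2\Gamma)$, so the Taylor series of $F_j$ converges absolutely to $F_j(\epsilon)$. Thus Proposition 4 applies. Since $\mathbb Ee^{(1-\gamma^2)\alpha J}\le\gamma^{-2}$, averaging over $J$ proves (11) and (12).

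For finite $x$, the resulting exponent is $(1-\gamma)^2\Lambda(x/(1-\gamma)^2)\ge(1-\gamma)^2\Lambda(x)$, and we let $\gamma\downarrow0$. The case $x=\infty$ follows by monotonicity in $n$. The lower bounds are inherited from the smaller class. ∎

Theorems 1 and 2 also apply to two other quantities studied by Zheng et al. (2018). For hitting times, add an absorbing state with zero reward, entered with probability $1-e^{-\alpha}$ at each step. The expected reward until absorption is then $\kappa(\epsilon)/(1-e^{-\alpha})$.

For transient expectations, let $P$ satisfy Assumption 1. Give step $N-k$ the transition matrix $(1-e^{-\alpha})\mathbf 1\mu+e^{-\alpha}P(k\epsilon)$, where $\mathbf 1$ is the column of ones. Conditioning on the last restart from $\mu$ shows that, for any initial state,
$$\lim_{N\to\infty}\mathbb Er(X_N)=(1-e^{-\alpha})\sum_je^{-\alpha j}\mu P((j-1)\epsilon)\cdots P(0)r.$$
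Theorems 1 and 2 hold verbatim for this limit. The upper bounds used only (1), which holds for the reversed products. The models in Proposition 1 have commuting $K_d$, so for them the limit equals $\kappa(\epsilon)$. They also have $\mu>0$, so the chain with restarts is irreducible and aperiodic.

## 6 Extension to Markov Jump Processes

The models of Section 3 depend on $n$ and $\epsilon$. In continuous time, a single small model has every coefficient equal to zero. Let $X$ have rate matrix $Q+\epsilon tB$ at time $t$, where $Q$ and $B$ are rate matrices on a finite set $S$. Put
$$\kappa(\epsilon)=\alpha\int_0^\infty e^{-\alpha t}\,\mathbb Er(X(t))\,dt,$$
and let $c_k$ be its Taylor coefficients at $0$. As before, $L=\alpha^2/\epsilon$.

**Theorem 4.** *Let $\ell\ge1$ and $N>2\ell+4$ be integers, and put $\phi=\frac\pi4+\frac{\pi\ell}{2N}$. Let $X$ be the walk on $\mathbb Z/N\mathbb Z$ that starts at $0$, jumps by $+\ell$ at rate $\epsilon t$, and jumps by $-1$ at the constant rate*
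$$q=\frac{\alpha\sin\phi}{2\sin(\pi/N)\cos(\phi+\pi/N)}.$$
*Let $r(x)=\sin(\phi+2\pi x/N)$. Then $c_k=0$ for every $k\ge0$, while for every $\epsilon>0$*
$$\kappa(\epsilon)=\sqrt{\frac{\pi L}{4\sin(\pi\ell/N)}}\;e^{-\Lambda_{N,\ell}L},\qquad\Lambda_{N,\ell}=\frac{\cos^2(\pi/N)}{4\sin(\pi\ell/N)\cos^2(\phi+\pi/N)}.$$

The smallest case is $N=7$, $\ell=1$. If $N=6\ell\to\infty$, the reward tends to $\sqrt{\pi L/2}\,e^{-2L}$, the expression in (4).

*Proof of Theorem 4.* Put $\omega=e^{2\pi i/N}$, $a=\alpha+q(1-\bar\omega)$ and $b=\omega^\ell-1$. The two jump counts are independent Poisson variables, so $e^{-\alpha t}\,\mathbb E\omega^{X(t)}=e^{-at+\epsilon bt^2/2}$. Hence $\kappa(\epsilon)=\alpha\operatorname{Im}(e^{i\phi}G_{a,b}(\epsilon))$.

The condition $N>2\ell+4$ says that $\phi+\pi/N<\pi/2$, so $q>0$. Using $1-\bar\omega=2\sin(\pi/N)e^{i(\pi/2-\pi/N)}$, we find
$$a=\frac{\alpha\cos(\pi/N)}{\cos(\phi+\pi/N)}\,e^{i\phi},\qquad b=2\sin(\pi\ell/N)\,e^{2i\phi}.$$
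Proposition 2 iii) gives the formula for $\kappa$, all of whose Taylor coefficients vanish. ∎

The example also applies to the UA expansion. Run the walk on $[0,t]$, with jumps by $+\ell$ at rate $\epsilon(t-s)$ at time $s$, and add returns to $0$ at rate $\alpha$. Conditioning on the last return gives $|\mathbb Er(X(t))-\kappa(\epsilon)|\le2e^{-\alpha t}$ for any initial state. Take $t=t_0/\epsilon$ with $t_0>\alpha\Lambda_{N,\ell}$. The pointwise stationary approximation to $\mathbb Er(X(t))$ and all its UA corrections are then zero. Yet $\mathbb Er(X(t))\sim\kappa(\epsilon)>0$ as $\epsilon\downarrow0$, and this value is exponentially larger than the effect of the initial state.

Our last result shows that such an example cannot be an irreducible birth–death process. It also shows that seven states are needed when $Q$ and $B$ commute.

**Theorem 5.** *Suppose that either*

*i) $Q$ is irreducible and $Q+\theta B$ is reversible for every $\theta\ge0$; or*

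*ii) $QB=BQ$ and $|S|\le6$.*

*If $c_k=0$ for every $k$, then $\kappa\equiv0$. In case i), whatever the coefficients, $\kappa(\epsilon)$ is the Borel sum of $\sum c_k\epsilon^k$ for every $\epsilon>0$.*

We use two published results.

- **Nevanlinna's theorem** (Sokal, 1980). Let $\kappa$ be analytic on $\{\operatorname{Re}(1/\epsilon)>\eta\}$, with $|\kappa(\epsilon)-\sum_{k<n}c_k\epsilon^k|\le C^{n+1}n!\,|\epsilon|^n$ there for all $n$. Then $\mathcal B(\zeta)=\sum c_k\zeta^k/k!$ continues analytically along $[0,\infty)$, and $\kappa(\epsilon)=\epsilon^{-1}\int_0^\infty e^{-\zeta/\epsilon}\mathcal B(\zeta)\,d\zeta$ on that set.
- **The Dmitriev–Dynkin bound** (1946). Every nonzero eigenvalue $z$ of an $N$-state rate matrix satisfies $|\arg(-z)|\le\pi/2-\pi/N$.

*Proof of Theorem 5.* In case i), rescale $\epsilon$ so that $\|B\|\le2$. Let $\pi_\theta$ be the stationary law of $Q+\theta B$. Its entries are positive rational functions on $[0,\infty)$, so $|\partial_\theta\log\pi_\theta(x)|\le C/(1+\theta)$.

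For $\operatorname{Re}z>0$, let $\nu$ solve $\nu'=z\nu(Q+\theta B)$ with $\nu(0)=\mu$. The map $\nu\mapsto\nu(Q+\theta B)$ is self-adjoint and nonpositive for the weights $1/\pi_\theta(x)$. Therefore $E(\theta)=\sum_x|\nu(\theta,x)|^2/\pi_\theta(x)$ satisfies $E'\le CE/(1+\theta)$. It follows that $\|\nu(\theta)\|\le\sqrt{E(\theta)}\le C(1+\theta)^C$, uniformly in $z$.

For a bounded vector-valued function $u$, put
$$\mathcal I(u)=z\int_0^\infty e^{-\alpha z\theta}\nu(\theta)u(\theta)\,d\theta,\qquad z=1/\epsilon.$$
Then $\mathcal I(\alpha r)$ continues $\kappa$ analytically to $\operatorname{Re}z>0$. Moreover, $|\epsilon\,\mathcal I(u)|\le C_\eta\sup\|u\|$ when $\operatorname{Re}z>\eta>0$.

Let $R(\theta)=(\alpha I-Q-\theta B)^{-1}$. Integration by parts gives $\mathcal I(u)=\mu R(0)u(0)+\epsilon\,\mathcal I((Ru)')$. With $u_0=\alpha r$ and $u_{k+1}=(Ru_k)'$, we obtain
$$\kappa(\epsilon)=\sum_{k\le n}\epsilon^k\mu R(0)u_k(0)+\epsilon^{n+1}\mathcal I(u_{n+1}).$$
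Within distance $\alpha/4$ of $[0,\infty)$ in the complex plane, a Neumann series gives $\|R\|\le2/\alpha$. Applying Cauchy's estimate $k$ times, each with radius $\alpha/(4k)$, gives $\|u_k\|\le\alpha(8k/\alpha^2)^k$ on $[0,\infty)$. So Nevanlinna's theorem applies for every $\eta>0$.

In case ii), decompose $\mathbb C^S$ into joint generalized eigenspaces of $Q$ and $B$. The eigenvalue $0$ of a rate matrix is semisimple. So $\kappa(\epsilon)$ is a constant plus a finite linear combination of the functions $G_{a,b}(\epsilon)$ and their partial derivatives in $a$ and $b$. Here $\alpha-a$ is an eigenvalue of $Q$, and $b$ is a nonzero eigenvalue of $B$.

The Dmitriev–Dynkin bound gives $|\arg(-b)|\le\pi/3$. Since $\alpha>0$, it also gives $|\arg a|<\pi/3$. Proposition 2 ii) therefore holds near each such $(a,b)$, and may be differentiated. This shows that $\kappa(\epsilon)=\mathbb E\,\mathcal R(\epsilon Z^2/2)$ for a rational function $\mathcal R$ with no pole on $[0,\infty)$. By Proposition 2 i), the Taylor coefficients of $\mathcal R$ are $c_k/(\frac12)_k$. If they all vanish, then $\mathcal R=0$ and $\kappa\equiv0$. ∎

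We do not know whether fewer than seven states suffice when $Q$ and $B$ do not commute.

## 7 Numerical Example

The table evaluates the formulas of Theorem 4. The reward is largest at $\epsilon=2\Lambda_{N,\ell}\alpha^2$, where it equals $\sqrt{\pi/(2e)}\,\cos(\phi+\pi/N)/\cos(\pi/N)$.

| $N$ | $\ell$ | $q/\alpha$ | $\Lambda_{N,\ell}$ | Largest true reward | Approximation of any order |
|---|---|---|---|---|---|
| 7 | 1 | 8.7 | 37.3 | 0.09 | 0 |
| 12 | 2 | 6.5 | 6.96 | 0.20 | 0 |
| 60 | 10 | 18.2 | 2.42 | 0.35 | 0 |

None of these entries depends on $\alpha$. The errors shown therefore occur at arbitrarily small values of $\epsilon$, provided that the discount rate is of order $\sqrt\epsilon$.
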